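# Learning Prenex Conjunctive Normal Forms with One Literal and a Binary Function Symbol is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly complete refinement operator for prenex conjunctive normal forms (PCNF) reaches a correct formula whenever there is one. We ask how deep it has to search when the examples are finite interpretations and the number of literals is bounded. With a unary predicate, a binary function symbol and a constant, it is undecidable whether some PCNF with one literal is true in one given interpretation and false in another. Hence no computable, locally finite and weakly complete operator on these formulas has a computable bound on its search depth. If the prenex has at most $k$ quantifier blocks, for fixed $k$, the problem is $2k$-EXPTIME-complete for two examples and $(2k+1)$-EXPTIME-complete for arbitrarily many. For two examples, the operator of Nienhuys-Cheng, Van Laer, Ramon and De Raedt then needs a $2k$-fold exponential number of steps in the worst case, and so many steps suffice.

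## 1 Introduction

In learning from interpretations we look for a formula which is true in the positive examples and false in the negative ones. Such a formula is called *correct*. For instance, let $I$ and $J$ have domain $\{0,1\}$, let $p$ be true of $1$ only, and let $f$ be addition modulo 2 in $I$ and multiplication in $J$. Then $\forall x\exists y\,p(f(x,y))$ is correct for the positive example $I$ and the negative example $J$.

To find formulas like this one, Nienhuys-Cheng, Van Laer, Ramon and De Raedt [NLRR00] defined a downward refinement operator $\rho$ on PCNF. They proved that it is *weakly complete*: every PCNF is reached from $\top$ after some number of steps. They also bounded the number of refinements of a formula in terms of a number $N$, which limits the clauses, the literals, the variables and the depth of terms. With function symbols their bound is double exponential in $N$.

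These results do not tell a learner how large $N$ should be, or when an unsuccessful search may stop. Suppose the language bias fixes the numbers of clauses and literals. Can the other parameters, and the number of refinement steps, be bounded in terms of the examples? For universally quantified formulas they can. We show that for PCNF with a binary function symbol they cannot, and that no other computable, locally finite operator repairs this.

More precisely, consider the language with a unary predicate $p$, a binary function symbol $f$ and a constant $c$. Let the examples be finite interpretations, and let the search space consist of the PCNF with one literal.

1. The existence of a correct formula is undecidable, even for one positive and one negative example (Theorem 12).
2. For at most $k$ quantifier blocks, with $k\ge1$ fixed, the problem is $2k$-EXPTIME-complete for two examples. It is $(2k+1)$-EXPTIME-complete for arbitrarily many examples (Theorem 18). So each block costs exactly two exponentials.
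3. For $k$ blocks and two examples, a correct formula needs in the worst case a $(2k-2)$-fold exponential number of variables, a $2k$-fold exponential number of $\rho$-steps and a $(2k+1)$-fold exponential number of symbols. These are both upper and lower bounds (Theorems 17 and 19).

With additional 0-ary predicates, and a larger constant number of examples in place of two, the results hold for every fixed number of clauses and literals (Theorem 20). The bound on the literals is part of the problem: our hard examples may well have short correct formulas with more literals.

The closest earlier results come from universal algebra. To decide whether some universally quantified equation is true in one finite algebra and false in another is in 2-EXPTIME [BS00], and Kozik [K09] proved it complete for this class. Apart from the language, this is our case of one block and two examples, which we do not claim as new. Maróti [M07] showed that it is undecidable whether a finite algebra has a term which is a near-unanimity operation outside two given elements. As in our problem, the number of variables of the term is unknown, but that question is about a special system of identities.

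Earlier results on separating finite structures with alternating quantifiers give decidable problems. Krogmeier and Madhusudan [KM22] prove decidability for every grammar of formulas with a bounded number of variables. For relational structures and a given number of quantifiers, the problem is PSPACE-hard and in NEXPTIME [FIKLS25]. Chen, Madelaine and Martin [CMM15] prove decidability for quantified conjunctions of arbitrarily many function-free atoms, and there two blocks always suffice.

We use several known ideas. Finite algebras serve as tree automata [TW68]. Repeated data values name the columns of a computation, as in work on infinite alphabets (see [NSV04]). Long computations are measured by nested counters [S74]. Our contribution is to make a positive and a negative example together force an unknown term to contain many different variables in a prescribed arrangement.

Section 2 fixes the notation. Section 3 shows how examples can test the shape of a term, and Section 4 derives the undecidability. Sections 5 and 6 treat $k$ blocks. Section 7 considers more literals and other languages.

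## 2 Search Spaces and Samples

The first subsection contains the definitions. The second shows that for one literal many examples can be replaced by two.

### 2.1 Preliminaries

Languages are fixed, finite and without equality. We write $\mathcal L_0$ for the language $\{p,f,c\}$ above. Sections 2.2 to 5 use only $\mathcal L_0$.

**Definition 1.** A *sample* is a finite set of interpretations with finite nonempty domains, each labelled positive or negative. They are given by the complete tables of their functions and predicates. A closed formula is *correct* if it is true in all positive examples and false in all negative ones.

**Definition 2.** A *PCNF* is a closed formula $Q(C_1\wedge\dots\wedge C_m)$, where the *prenex* $Q$ is a sequence of quantified variables and each $C_i$ is a clause. A *block* is a maximal segment of $Q$ with one kind of quantifier. The search space $S(L,M)$ consists of the PCNF with at most $M$ clauses of at most $L$ literals each. Those with at most $k$ blocks form $S_k(L,M)$. A formula $Q\,p(t)$ is a *quantified atom*.

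We identify formulas which differ only in the names of variables, in vacuous quantifiers, or in the order inside a block. The prenex $\overline Q$ is $Q$ with $\forall$ and $\exists$ interchanged. Variables and constants have depth 0. Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-EXPTIME is deterministic time $\exp_j(n^{O(1)})$, and hardness refers to polynomial time reductions.

The operator $\rho$ of [NLRR00, Definition 16] has the following seven items.

1. Unify two universal variables.
2. Replace a universal variable by $g(y_1,\dots,y_a)$, where $a\ge0$ and the $y_i$ are new universal variables.
3. Add a literal whose arguments are distinct new universal variables.
4. Replace some occurrences of an existential variable by a new one.
5. Replace some occurrences of $g(y_1,\dots,y_a)$, with distinct existential $y_i$, by a new existential variable. If $g$ is a constant, the new quantifier is put in front.
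6. Add a literal whose arguments all equal one new existential variable.
7. Interchange $\exists y$ and a later $\forall x$, if no existential variable stands between them.

We write $\rho^d(\top)$ for the formulas obtained in $d$ steps from a conjunction of empty clauses. Note that a step increases the maximal depth of terms by at most 1.

### 2.2 Merging examples

**Lemma 3.** *Let a sample contain $m$ examples with at most $n$ elements each, and let both labels occur. We can construct a positive example $I$ and a negative example $J$, with at most $n^{m}$ elements each, such that the correct formulas in $S(1,1)$ for $I,J$ are exactly the correct quantified atoms for the given sample. For fixed $m$ this takes polynomial time.*

**Proof** Let $A\otimes B$ and $A\oplus B$ have the product domain, with $f$ and $c$ defined coordinatewise. In $A\otimes B$ let $p(a,b)$ mean $p(a)\wedge p(b)$, and in $A\oplus B$ let it mean $p(a)\vee p(b)$. For each quantifier $q$ and for $\circ\in\{\wedge,\vee\}$ we have
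$$q(a,b)\,(\alpha(a)\circ\beta(b))\iff (qa\,\alpha(a))\circ(qb\,\beta(b)).$$
By induction on the prenex, a quantified atom is therefore true in $A\otimes B$ iff it is true in both factors. It is true in $A\oplus B$ iff it is true in at least one.

Let $I$ be the $\otimes$-product of the positive examples, let $J_0$ be the $\oplus$-product of the negative ones, and let $J=I\otimes J_0$. The correct quantified atoms are unchanged. If $Q\neg p(t)$ were correct for $I,J$, then $\overline Q\,p(t)$ would be true in $J$ and false in its factor $I$, which is impossible. The empty clause is false in $I$. $\blacksquare$

## 3 Interpretations as Tests

In this section we let an example run a finite automaton on a term. The automaton cannot see the names of the variables. It sees only their values, which we call colours.

### 3.1 Trees and tests

Let $\Gamma$ be a finite alphabet.

**Definition 4.** A *tree* is a letter of $\Gamma$, a variable, or a pair $(T,T')$ of trees. We consider a tree $T$ together with a prenex $Q$ for its variables, so each variable has a *sort*, $\forall$ or $\exists$.

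A *test* has a sign (positive or negative), a finite nonempty set $C$ of *colours*, a finite set $Z$ of states, a set of accepting states, and two maps
$$\lambda:\Gamma\cup(\{\forall,\exists\}\times C)\to Z,\qquad \delta:Z\times Z\to Z.$$
Its *size* is $|\Gamma|+|C|+|Z|$. Given a colouring of the variables, $\lambda$ gives each leaf a state and $\delta$ gives each pair a state. The colouring is *accepted* if $T$ gets an accepting state.

Two players colour the variables in the order of $Q$. In a positive test the *prover* colours the existential variables and the *opponent* the universal ones. In a negative test it is the other way round. We say that $(Q,T)$ *passes* the test if the prover can always obtain an accepted colouring.

The opponent may choose all its colours in advance. This gives the following lemma.

**Lemma 5.** *If $(Q,T)$ passes a test, then every colouring of the opponent's variables extends to an accepted colouring.*

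*Example 1.* Let four leaves carry universal variables $x,x'$ and existential variables $y,y'$. A positive test which asks for equal colours at $x$ and $x'$ forces $x=x'$. A positive test which asks that $y$ has the colour of $x$, and $y'$ that of $x'$, forces the implication $y=y'\Rightarrow x=x'$. Negative tests do the same with the sorts interchanged.

We now turn trees into terms and tests into examples. Number the letters of $\Gamma$ as $a_3,\dots,a_r$. The *numerals* are the terms $g_0=c$ and $g_{i+1}=f(c,g_i)$ for $i<r$. The *code* of a tree is defined as follows:

- the code of $a_i$ is $g_i$;
- the code of a universal $x$ is $f(g_1,x)$, and that of an existential $y$ is $f(g_2,y)$;
- the code of $(T,T')$ is $f(t,t')$, where $t,t'$ are the codes of $T,T'$.

The *example of a test* has the sign of the test as its label. Its domain is the disjoint union of $\{g_0,\dots,g_r\}$, $C$, $Z$ and $\{\bot\}$. Let $H=Z\cup\{g_3,\dots,g_r\}$. For $d\in H$ define a state $[d]$ by $[g_i]=\lambda(a_i)$ and $[z]=z$ for $z\in Z$. Fix a colour $e$. We interpret $c$ as $g_0$ and put
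$$\begin{array}{ll}
f(g_0,g_i)=g_{i+1} & \text{for } i<r,\\
f(g_1,d)=\lambda(\forall,d),\quad f(g_2,d)=\lambda(\exists,d) & \text{for } d\in C,\\
f(g_1,d)=\lambda(\forall,e) & \text{for } d\notin C\text{, if the test is positive},\\
f(g_2,d)=\lambda(\exists,e) & \text{for } d\notin C\text{, if the test is negative},\\
f(d,d')=\delta([d],[d']) & \text{for } d,d'\in H.
\end{array}$$
All other values of $f$ are $\bot$. Call $d$ *good* if $d\in H$ and $[d]$ is accepting. In a positive example $p$ is true exactly of the good elements. In a negative example it is false exactly of them.

**Lemma 6.** *Consider the examples of a finite family of tests over $\Gamma$ in which both signs occur. Then $Q\,p(t)$ is correct iff $t$ is the code of a tree $T$ such that $(Q,T)$ passes all the tests.*

**Proof** First let $t$ be the code of $T$, and consider one test. If all variables are assigned colours, then the value of $t$ is good iff the colouring is accepted. Assigning a non-colour to a variable of the opponent has the same effect as assigning $e$. Assigning a non-colour to a variable of the prover gives $t$ the value $\bot$. So both players may be restricted to colours. Hence $Q\,p(t)$ classifies the example correctly iff $(Q,T)$ passes the test.

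It remains to show that $t$ is a code whenever $Q\,p(t)$ is correct. Take a positive example $I$ and a negative example $J$. In $I$ there is an assignment $\alpha$ which gives all universal variables the value $\bot$ and makes $t$ good. In $J$ there is an assignment $\beta$ which gives all existential variables the value $\bot$ and makes $t$ good. Call a subterm *live* if its value differs from $\bot$ both under $\alpha$ and under $\beta$.

The definition of $f$ gives two facts. Only a variable can have a colour as its value. The value of a code lies in $H\cup\{\bot\}$, and it is a numeral only if the code is that numeral.

We prove by induction that a live subterm $s$ is $g_0$, $g_1$, $g_2$ or a code. No variable is live, and $c=g_0$. Let $s=f(s_1,s_2)$. Then $s_1$ is live, so there are four cases.

- $s_1=g_0$. Both values of $s_2$ are among $g_0,\dots,g_{r-1}$, so $s_2$ is live. By induction and the second fact, $s_2=g_i$ with $i<r$. Hence $s=g_{i+1}$.
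- $s_1=g_1$. The value of $s_2$ in $J$ is a colour, so $s_2$ is a variable. By the choice of $\beta$ it is universal. Hence $s$ is a code.
- $s_1=g_2$. In the same way, $I$ and $\alpha$ show that $s_2$ is an existential variable. Hence $s$ is a code.
- $s_1$ is a code. Both values of $s_1$ are in $H$, and so are both values of $s_2$. Thus $s_2$ is live and differs from $g_0,g_1,g_2$. Hence $s_2$ and $s$ are codes.

Finally, $t$ is live and its values are in $H$. So $t$ is a code. $\blacksquare$

### 3.2 Tables

All our tests will have the following simple form.

**Definition 7.** A *row* is a word of length at least 2 made of letters and variables. A *table* is a finite ordered tree in which every node carries a row and has at most two children.

A *row test* has a sign, a set of colours and a deterministic finite automaton (DFA). The DFA reads a row, seeing of each variable only its sort and colour. Its last state is the *summary* of the row. The test may restrict

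- the summary of the root,
- the summary of a node together with its number of children,
- the summary of a node together with that of its $j$-th child, for $j=1,2$.

A table with root row $u_1\dots u_l$ and subtables $T_1,\dots,T_j$ is regarded as the tree
$$(\dots((\dots((u_1,u_2),u_3)\dots,u_l),T_1)\dots,T_j).$$

**Lemma 8.** *For a row test whose DFA has state set $Y$, there is a test of size $O(|\Gamma|+|C|+|Y|)$ which accepts exactly the coloured tables that satisfy the restrictions.*

**Proof** The states are the input symbols of the DFA, the pairs $(y,j)$ with $y\in Y$ and $0\le j\le2$, and a failure state. A leaf gets its own symbol. Two symbols give $(y,0)$, where $y$ is the state of the DFA after reading them. A state $(y,0)$ and a symbol give $(y',0)$, where $y'$ is the next state of the DFA.

Two states $(y,j)$ and $(y',j')$ give $(y,j+1)$ if $j<2$, if $y'$ may have $j'$ children, and if $y'$ may be the $(j+1)$-th child of $y$. Everything else fails. A state $(y,j)$ accepts if $y$ is allowed at the root and may have $j$ children. $\blacksquare$

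### 3.3 Rulers and computations

We fix an alternating Turing machine $\mathcal A$ with one tape, which has two end markers. The machine never overwrites or crosses them. Its states are existential, universal, accepting or rejecting. A configuration with a state of the first two kinds has a first and a second successor, which may be equal.

A configuration of *width* $W$ is a word of length $W$ over an alphabet $\Delta$, with the state attached to the scanned symbol. The $j$-th symbol of its $d$-th successor is a function $\mathrm{next}_d$ of its symbols at $j-1,j,j+1$, where a dummy stands for a missing neighbour. An initial configuration for $w$ has $w$, padded with blanks, between the markers. An *accepting tree* for $w$ is a finite tree of configurations with an initial configuration as its root. An existential node has one of its successors as its only child, a universal node has both, and all leaves are accepting.

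Let $\Gamma$ contain $\Delta$ and two *headers* $h_1,h_2$. An occurrence of a letter of $\Delta$ is a *cell*. The *pattern* of a row is obtained by forgetting which header and which letters of $\Delta$ it contains. Their positions, the other letters and the variables are kept.

**Definition 9.** A *ruler* for a set $\mathcal W$ of widths consists of finitely many row tests, of both signs, and a DFA called the *pointer*. The pointer reads a pattern with the colours of its universal variables, and it may mark a cell when it reaches it. We require the following.

- (R1) If $(Q,T)$ passes the tests, then $T$ is a table whose rows all have the same pattern. This pattern starts with a header, and its number of cells is in $\mathcal W$.
- (R2) In such a pattern the pointer marks at most one cell, and each cell is marked under some colouring.
- (R3) For each $W\in\mathcal W$ there are a pattern with $W$ cells and a prenex $Q_W$ such that $(Q_W,T)$ passes the tests for every table $T$ with this pattern.

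**Lemma 10.** *From a ruler with $l$ tests and a word $w$ we can construct, in polynomial time, a sample of at most $l+2$ examples with these properties.*

*(a) If $Q\,p(t)$ is correct, then $t$ is the code of a table $T$ such that $(Q,T)$ passes the tests of the ruler, and the cells of $T$ spell an accepting tree for $w$ with a width in $\mathcal W$.*

*(b) If $w$ has an accepting tree of width $W\in\mathcal W$, then some $Q_W\,p(t)$ is correct.*

**Proof** We add two positive row tests and apply Lemmas 8 and 6.

The first ignores colours. It checks that the root spells an initial configuration for $w$ and that every row contains exactly one machine state, which is not rejecting. An accepting row must have no children and an existential row one child. A universal row must have two children, with headers $h_1$ and $h_2$.

The second runs the pointer. Its summary records the header and, if a cell is marked, this cell and the neighbouring cells. Suppose a row and a child with header $h_d$ both have a marked cell. Then the marked cell of the child must be $\mathrm{next}_d$ of the three cells recorded for the parent.

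(a) By (R1) all rows have the same pattern. By (R2), for each $j$ some colouring of the universal variables marks the $j$-th cell in every row. Lemma 5 shows that the $\mathrm{next}_d$ condition holds at position $j$ for every parent and child. By induction from the root, every row spells a configuration, and every child spells the successor named by its header. The first test now shows that we have an accepting tree.

(b) Write the accepting tree with the pattern of (R3) and the appropriate headers. The two added tests accept every colouring. $\blacksquare$

## 4 The Existence of a Correct PCNF is Undecidable

We need a single ruler for all widths. By Example 1, a positive test can make each existential variable determine the variable before it. A negative test can do this for the universal variables. Together they make the last variable of a row determine all the others.

**Lemma 11.** *There is a ruler for the set of all positive integers.*

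**Proof** We use three tests with colours $0,1$.

- (U1) Positive. Every row has the form
$$h\ x_1a_1y_1\ x_2a_2y_2\ \dots\ x_Wa_Wy_W$$
for some $W\ge1$, with a header $h$, cells $a_i$, universal $x_i$ and existential $y_i$. Moreover, $y_i$ has the colour of $x_i$.
- (U2) Negative. In every row $x_1$ has colour 0, and $x_{i+1}$ has the colour of $y_i$.
- (U3) Negative. The last variables of a row and of its child have the same colour.

The pointer marks the cell after the first universal variable with colour 1.

Suppose $(Q,T)$ passes these tests. The *predecessor* of an occurrence of a variable is the previous variable in its row, if there is one. We use Lemma 5 in each of the following steps.

All occurrences of an existential variable have the same predecessor. Otherwise the opponent in (U1) gives two predecessors different colours. A universal variable cannot occur both with and without a predecessor, since the opponent in (U2) can colour all existential variables 1. By (U2) it cannot have two different predecessors either. By (U3) a row and its child end in the same variable, so all rows do.

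Reading the rows backwards, we see that they all have the same sequence of variables. A variable also determines how many variables stand before it, so no variable is repeated in a row. This proves (R1). Colouring only $x_j$ with 1 marks the $j$-th cell, which proves (R2).

For (R3) take distinct variables and $Q_W=\forall x_1\exists y_1\dots\forall x_W\exists y_W$. In (U1) the prover copies $x_i$ to $y_i$. In (U2) the prover colours $x_1$ with 0 and copies $y_i$ to $x_{i+1}$. Test (U3) accepts every colouring. $\blacksquare$

**Theorem 12.** *In the language $\mathcal L_0$ it is undecidable whether a sample of one positive and one negative example has a correct formula in $S(1,1)$.*

**Proof** Take a deterministic machine with a one-way infinite tape which accepts an undecidable set. Let $\mathcal A$ simulate it, with existential states only, and reject on reaching the right end marker. Then $w$ is in the set iff it has an accepting tree of some width. By Lemmas 11, 10 and 3 we can compute two examples which have a correct formula in $S(1,1)$ iff this is the case. $\blacksquare$

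Now let $\tau$ be any refinement operator on $S(1,1)$. It is *computable and locally finite* if each set $\tau(\phi)$ is finite and can be computed from $\phi$. It is *weakly complete* if every formula of the search space is equivalent to a member of some $\tau^d(\top)$.

**Corollary 13.** *Let $\tau$ be a computable, locally finite and weakly complete operator on $S(1,1)$ in $\mathcal L_0$. Consider the samples of two examples which have a correct formula in $S(1,1)$. No computable function of their size bounds the number of $\tau$-steps needed to reach a correct formula.*

**Proof** With such a bound we could generate the finitely many formulas within it and evaluate them in the two examples. This contradicts Theorem 12. $\blacksquare$

## 5 A Ruler with $k$ Blocks

The ruler of Lemma 11 uses two blocks for each cell. We now use the blocks much more economically. The idea has three steps.

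1. A list of $N$ variables of the opponent selects one of $2^N$ addresses.
2. A truth table over these addresses serves as the name of a new variable. The prover must colour this variable with the entry at the selected address. So variables with different names are different.
3. We force all $2^{2^N}$ names to occur. In tests of the other sign the new variables belong to the opponent, and we can start again.

**Lemma 14.** *Let $k\ge1$, $b\ge2$ and $m\ge1$. In time polynomial in $k,b,m$ we can construct a ruler with $m+3k$ tests for the single width $W=\exp_{2k-1}(b^m)$, such that $Q_W$ has $k$ blocks. Every $(Q,T)$ which passes its tests has at least $\exp_{2k-2}(b^m)$ variables.*

**Proof** Let $N_1=b^m$ and $N_{i+1}=2^{2^{N_i}}$. Then $N_k=\exp_{2k-2}(b^m)$ and $W=2^{N_k}$. There are levels $1,\dots,k$. Level $i$ has sort $\forall$ if $k-i$ is even, and sort $\exists$ otherwise.

*The form of the rows.*

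- A *1-name* is a word of $m$ digits in base $b$.
- An *$i$-address* is a nonempty sequence of triples, each consisting of an $i$-name, a variable of the sort of level $i$, and a bit. These variables are *its variables*, and they stand *at level $i$*. These bits are *its digits*.
- For $i<k$, an *$(i+1)$-name* is a nonempty sequence of $i$-addresses, each followed by a bit. These bits are *its digits*.
- A row is a header and then a nonempty sequence of $k$-addresses, each followed by a cell.

An *$i$-array* is an $(i+1)$-name if $i<k$, and a row if $i=k$. Names and addresses are enclosed in brackets. Brackets and digits carry a tag showing their kind and level, so a DFA always knows which part it is reading.

The digits of a name or an address denote a number, with the least significant digit first. A sequence of digit strings of equal length *counts* if it lists all such strings in increasing order. This is equivalent to the following conditions.

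- (E) The first string consists of zeros. The last string, and no other, consists of maximal digits.
- (I$_j$), for every position $j$. If $u'$ follows $u$, then $u'_j\equiv u_j+\epsilon$ modulo the base. Here $\epsilon=1$ if all digits of $u$ before position $j$ are maximal, and $\epsilon=0$ otherwise.

Under a colouring with $0,1$, an address *matches* if each of its digits is the colour of the variable before it. The *selected digit* of an $(i+1)$-name is the digit after its first matching $i$-address. The pointer marks the cell after the first matching $k$-address. It reads only universal variables for this.

*The tests.* In (B$_j$) the sign is chosen so that the prover colours level 1. In (C$_i$), (D$_i$) and (F$_i$) it is chosen so that the opponent colours level $i$. Thus both signs occur.

- (A), positive, with one colour. All rows have the form above.
- (B$_j$) for $1\le j\le m$, with colours $0,\dots,b-1$. In each 1-address the names satisfy (E) and (I$_j$). Each variable at level 1 has as its colour the $j$-th digit of the name before it.
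- (C$_i$) for $1\le i\le k$, with colours $0,1,2$. For an $i$-address take the first nonzero colour among its variables, or 0 if there is none. This value is the same for all $i$-addresses of the table.
- (D$_i$) for $1\le i\le k$, with colours $0,1$. In each $i$-array the addresses satisfy (E). If two consecutive addresses both have a variable with colour 1, then the congruence of (I$_j$) holds for the digits after their first such variables.
- (F$_i$) for $1\le i<k$, with colours $0,1$. Every $(i+1)$-name has a selected digit, and this digit is the colour of the variable after the name. In each $(i+1)$-address the names satisfy (E), and the congruence of (I$_j$) holds for the selected digits of consecutive names.

These are $m+3k$ row tests. Each DFA stores its place in the syntax, a position in a 1-name, and a constant number of digits, colours and flags. For (C$_i$) the common value in a row is kept in the summary and compared between parent and child. So the sizes are polynomial.

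*Proof of (R1) and (R2).* Let $(Q,T)$ pass the tests. We prove three statements by induction on $i$, using Lemma 5 throughout. Variables of the opponent which we do not mention get colour 0.

- (a$_i$) In each $i$-address the names count from $0$ to $N_i-1$, and its variables are distinct.
- (b$_i$) All $i$-addresses have the same sequence of variables.
- (c$_i$) In each $i$-array the addresses count from $0$ to $2^{N_i}-1$.

Each test (B$_j$) accepts some colouring, so the names in a 1-address count. Two of them differ in some digit $j$. Their variables then get different colours in (B$_j$), so they are different variables. This proves (a$_1$).

Assume (a$_i$). In (C$_i$) colour one variable 1. This shows that it stands at level $i$ either in all $i$-addresses or in none. Next colour two of these variables 1 and 2. This shows that they have the same order in all $i$-addresses. Since there are no repetitions, (b$_i$) follows.

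Now in (D$_i$) colour only the $j$-th variable of the common sequence 1. We obtain (E) and (I$_j$) for the addresses of every $i$-array. Since $j$ is arbitrary, (c$_i$) follows.

Let $i<k$. By (c$_i$) every $(i+1)$-name has $2^{N_i}$ digits. In (F$_i$) colour the common sequence with the digits of the $j$-th address. Only this address matches, so the $j$-th digit is selected in every $(i+1)$-name. We obtain (E) and (I$_j$) for every $j$. Hence the names in each $(i+1)$-address count from $0$ to $N_{i+1}-1$. Two of them differ in some digit. When that digit is selected, their variables must get different colours. This proves (a$_{i+1}$).

By induction on $i$, these statements show that an $i$-name or $i$-address of $T$ is determined as a word by the number it denotes. So all rows have the same pattern, with $2^{N_k}$ cells. This is (R1). The $N_k$ variables at level $k$ are distinct, so each $k$-address is the only matching one under some colouring. This gives (R2) and the bound on the number of variables.

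*Proof of (R3).* Take the pattern described by (a$_i$), (b$_i$) and (c$_i$), with disjoint sets of variables at different levels. Let the $i$-th block of $Q_W$ consist of the variables at level $i$. Tests (A), (C$_i$) and (D$_i$) accept every colouring.

Each variable always follows the same name. In (B$_j$) the prover gives each variable at level 1 the $j$-th digit of its name. In (F$_i$) the opponent's colours at level $i$ select exactly one position, the same in all $(i+1)$-names. Level $i+1$ belongs to the prover and comes later in the prenex. So the prover can give each of its variables the selected digit of its name. The other conditions in these tests hold because the names count. $\blacksquare$

## 6 The Complexity of Learning with $k$ Blocks

We first prove upper bounds for every language and then show that they are reached in $\mathcal L_0$.

### 6.1 Upper bounds

Fix a language and numbers $k,L,M\ge1$. Constants in $O$-notation may depend on them. Let $K$ be the maximal arity of a symbol. Consider a sample of $m\ge1$ examples with at most $n$ elements each, where $n\ge2$. Put
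$$s=n^m,\qquad V_0=0,\qquad V_{i+1}=V_i+s^{\,n^{V_i}}.$$
Then $V_1=s$. For $i\ge1$ we have $n\le s\le V_i$, and hence $V_{i+1}\le\exp_2(V_i^2)$. It follows that
$$V_k\le\exp_{2k-2}(s^{O(1)}),\qquad V_{k+1}\le\exp_{2k}(s^{O(1)}).$$

**Lemma 15.** *If $S_k(L,M)$ contains a correct formula, then it contains one with at most $V_k$ variables.*

**Proof** We treat the blocks from left to right. Suppose the first $i$ blocks have at most $V_i$ variables $\bar x$, and the rest of the formula is $\exists\bar y\,\chi(\bar x,\bar y)$.

For each positive example and each assignment to $\bar x$ which makes $\exists\bar y\chi$ true, choose a witnessing assignment to $\bar y$. We have chosen at most $mn^{V_i}$ assignments. Identify two variables of $\bar y$ if they agree in all of them. At most $n^{mn^{V_i}}=s^{n^{V_i}}$ variables remain in the block.

The new subformula implies the old one in every interpretation, so the whole formula stays false in the negative examples. In the positive examples the two subformulas agree under all assignments to $\bar x$. So the formula is still correct.

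For a universal block, apply the same argument to the negated formula with the labels interchanged. $\blacksquare$

The next lemma is the usual computation of a free algebra, as in [BS00]. Fix $V_k$ variables. Call two terms in these variables *alike* if they have the same value in every example under every assignment.

**Lemma 16.** *In time polynomial in $V_{k+1}$ we can compute a list of at most $V_{k+1}$ terms, with their tables of values, such that every term is alike to one on the list. Each listed term is a variable, or is represented as a function symbol applied to earlier listed terms.*

**Proof** There are at most $s^{n^{V_k}}$ tables of values. Start with the variables. Apply the function symbols, including the constants, to listed terms, and add a result whenever its table is new. When nothing can be added, induction on terms shows that every term is alike to a listed one. $\blacksquare$

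**Theorem 17.** *Fix the language and $k,L,M$. For $m$ examples with at most $n$ elements each, let $s=n^m$. Whether $S_k(L,M)$ contains a correct formula can be decided in time $\exp_{2k}(s^{O(1)})$. If it does, it contains a correct $\phi$ with*

- *at most $\exp_{2k-2}(s^{O(1)})$ variables,*
- *depth at most $\exp_{2k}(s^{O(1)})$,*
- *at most $\exp_{2k+1}(s^{O(1)})$ symbols.*

*If the language has a constant, then moreover $\phi\in\rho^d(\top)$ for some $d\le\exp_{2k}(s^{O(1)})$.*

**Proof** Apply Lemma 15, and replace each argument of each literal by an alike term from the list $t_1,\dots,t_l$ of Lemma 16. The result $\phi$ is correct. Its depth is at most $l\le V_{k+1}$, so it has $2^{O(l)}$ symbols. There are $l^{O(1)}$ matrices of this form and at most $2k^{V_k}$ prenexes. We can evaluate all these candidates from the tables in time polynomial in $V_{k+1}$.

We reach $\phi$ from $\top$ in four stages.

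1. Add the literals by item 3. Give each new variable as its *target* the listed term which should replace it.
2. For $j=l,\dots,1$, unify all variables with target $t_j$ by item 1. If there is such a variable and $t_j$ is not a variable, introduce the outer symbol of $t_j$ by item 2. The new variables get the arguments of $t_j$ as targets. At the end we have the matrix of $\phi$, universally quantified. At most $K(LM+l)$ variables have been created, and each step of this stage removes one.
3. Treat the variables which are existential in $\phi$ from last to first. Replace each by a constant (item 2), and then replace exactly these occurrences by an existential variable (item 5).
4. Move the existential quantifiers to their places by at most $V_k^2$ uses of item 7.

Stages 3 and 4 follow the proof of weak completeness in [NLRR00]. The total number of steps is $O(l+V_k^2)$. $\blacksquare$

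The algorithm is uniform in $k$. So the problem of Theorem 12 becomes decidable if the number of existential variables, or the number of universal variables, is bounded. Conversely, no computable function of the two examples bounds the number of blocks needed in Theorem 12.

### 6.2 Lower bounds

We use the theorem of Chandra, Kozen and Stockmeyer [CKS81] that alternating space $\sigma(n)$ equals deterministic time $2^{O(\sigma(n))}$ for $\sigma(n)\ge\log n$. Let $j\ge2$. By this theorem, every set in $j$-EXPTIME has a machine $\mathcal A$ as in Section 3.3 and a polynomial $q\ge2$ such that $w$ is in the set iff it has an accepting tree of width $\exp_{j-1}(q(|w|))$.

**Theorem 18.** *Fix $k\ge1$ and the language $\mathcal L_0$. Deciding whether $S_k(1,1)$ contains a correct formula is $2k$-EXPTIME-complete for samples of one positive and one negative example. It is $(2k+1)$-EXPTIME-complete for arbitrary samples.*

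**Proof** The number $s$ is polynomial in the size of the input for two examples, and at most exponential in general. So Theorem 17 gives both upper bounds.

For a set in $2k$-EXPTIME, use Lemma 14 with $m=1$ and $b=q(|w|)$. The width is $\exp_{2k-1}(q(|w|))$. Lemma 10 gives at most $3k+3$ examples of polynomial size. If $w$ is in the set, they have a correct quantified atom with $k$ blocks. Otherwise they have no correct quantified atom at all. Lemma 3 turns them into two examples in polynomial time.

For a set in $(2k+1)$-EXPTIME, use $b=2$ and $m=q(|w|)$. The width is now $\exp_{2k}(q(|w|))$, and Lemma 10 gives polynomially many examples. Add a positive example with one element, of which $p$ is true. Every quantified atom is true in it, and every other formula of $S(1,1)$ is false. $\blacksquare$

**Theorem 19.** *Fix $k\ge1$. For every $n\ge2$ there is a sample of two examples in $\mathcal L_0$, of size polynomial in $n$, which has a correct formula in $S_k(1,1)$, and for which every correct $\phi\in S(1,1)$ has*

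- *at least $\exp_{2k-2}(n)$ variables,*
- *depth at least $\exp_{2k}(n)$,*
- *at least $\exp_{2k+1}(n)$ symbols.*

*In particular, $\phi\in\rho^d(\top)$ implies $d\ge\exp_{2k}(n)$.*

**Proof** On the empty input and a tape of width $W$, let $\mathcal A$ count in binary through all contents of the $W-2$ cells between the markers, and accept when the counter overflows. This takes at least $2^{W-2}$ steps. Make all its non-halting states universal, with two equal successors. Its only accepting tree is a complete binary tree of height at least $2^{W-2}$.

Apply Lemmas 14, 10 and 3 with $m=1$ and $b=n+1$. The resulting sample has a correct formula with $k$ blocks. Every correct $\phi\in S(1,1)$ contains the code of a table which spells the accepting tree. Lemma 14 bounds its number of variables from below. Since $W-2\ge\exp_{2k-1}(n)$, the table has height at least $\exp_{2k}(n)$ and at least $\exp_{2k+1}(n)$ rows. The depth and the number of symbols of its code are at least as large. A $\rho$-step increases the depth by at most 1. $\blacksquare$

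## 7 More Literals and Other Languages

Allowing a larger fixed number of literals does not remove the difficulty, because the examples can use up all literals but one.

**Theorem 20.** *Fix $L,M\ge1$ and add $LM-1$ predicates of arity 0 to $\mathcal L_0$. Then Theorems 12, 18 and 19 and Corollary 13 hold for $S(L,M)$ and $S_k(L,M)$, with at most $2^{LM}$ examples in place of two.*

**Proof** The upper bounds are in Theorem 17. For the lower bounds, call the new predicates $q_{ij}$, where $1\le i\le M$, $1\le j\le L$ and $(i,j)\ne(1,1)$. Let
$$\chi(\ell)=(\ell\vee q_{12}\vee\dots\vee q_{1L})\wedge\bigwedge_{i=2}^M(q_{i1}\vee\dots\vee q_{iL}).$$
Take a sample in $\mathcal L_0$ in which both labels occur. Extend each example in all possible ways with truth values for the $q_{ij}$. Label an extension by the value of $\chi(\mathit{true})$ if the example was positive, and by that of $\chi(\mathit{false})$ otherwise. If $Q\,\ell$ is correct for the old sample, then $Q\,\chi(\ell)$ is correct for the new one.

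Conversely, let $\phi\in S(L,M)$, with prenex $Q$, be correct for the new sample. For each $q_{ij}$ there are two examples which differ only in $q_{ij}$ and have different labels. So every $q_{ij}$ occurs in $\phi$, and there is room for at most one occurrence of a literal $\ell$ with predicate $p$.

Make all $q_{1j}$ false and all other $q_{ij}$ true. These extensions keep their old labels. The matrix of $\phi$ becomes $\mathit{true}$, $\mathit{false}$ or $\ell$. Since both labels occur it becomes $\ell$, and $Q\,\ell$ is correct for the old sample. So all reductions and lower bounds carry over. $\blacksquare$

The binary function symbol, on the other hand, is necessary.

**Theorem 21.** *Consider a language with a constant and a predicate of positive arity. The existence of a correct formula in $S(1,1)$ is decidable iff all function symbols have arity at most 1.*

**Proof** If all function symbols have arity at most 1, a literal has at most $K$ variables. So $S(1,1)=S_K(1,1)$, and Theorem 17 applies.

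Otherwise we convert the examples of Theorem 12. Let one predicate act as $p$ on its first argument, and let one function symbol act as $f$ on its first two arguments. Give all other function symbols the constant value $c$, and make all other predicates false. Every literal of $\mathcal L_0$ now has an equivalent in the new language, the same for both examples. Every new literal has such an equivalent in $\mathcal L_0$, or has one constant truth value in both examples. So the existence of a correct formula is unchanged. $\blacksquare$

## 8 Conclusion and Future Work

Weak completeness guarantees that a correct PCNF will be reached if one exists. With a binary function symbol, already in the search space of one literal, this guarantee cannot be strengthened by a computable bound on the search, for any computable and locally finite operator. A bound on the number of quantifier blocks restores decidability at the price of two exponentials per block. The parameter $N$ of [NLRR00] includes the depth of terms, so by Theorem 19 it may have to be $2k$-fold exponential in the size of two examples.

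Our lower bounds do not apply to function-free systems such as PCL of [NLRR00], whose search space is finite once the number of literals is bounded. They also use a freely interpreted predicate. We do not know whether it is decidable if two finite algebras satisfy the same equations under arbitrary prenexes. Another question we leave open is the complexity of the search spaces with function symbols in which only one of $L$ and $M$ is bounded.
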